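\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{enumitem}
\setlist[enumerate]{leftmargin=*,label=(\roman*)}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\allowdisplaybreaks

\begin{document}

\title{The Exact Information Leakage Envelope of the\\ Gaussian Mechanism}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The \emph{pointwise maximal leakage} (PML) envelope is the least leakage level that no post-processing of a release can exceed with probability more than $\delta$. We determine it exactly for the Gaussian mechanism with any bounded unimodal prior, at every noise level and every $\delta$, for both deterministic and randomized post-processing. The worst post-processing pairs revealing outputs with unrevealing ones in nested order, and the pairing solves a scalar differential equation. We identify when the solution reduces to a closed form, and we extend it to rotation-invariant secrets in all dimensions. For unbounded secrets, the envelope is infinite, contrary to a previously stated value of $\log\frac{2}{\delta}$. We prove that this value is instead the envelope over \emph{monotone} post-processings, for all $\delta\in(0,1)$, under a variance condition whose constant is sharp.
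\end{abstract}

\section{Introduction}
A privacy guarantee should remain valid whatever is later computed from the released data. Suppose a secret $X$ is released through a mechanism with output $Y$. The \emph{pointwise maximal leakage} (PML) $\ell(X\to y)$ measures how much the outcome $y$ can help an adversary who wants to guess something about $X$~\cite{pml,pml_general}. For many mechanisms it is unbounded in $y$, so one asks that it be small with high probability. That probability can change under post-processing, since a revealing outcome may be merged with an unrevealing one and still remain revealing. Saeidian, Pinz\'on, and Palamidessi~\cite{envelopes} therefore introduced
\begin{equation}
\label{eq:envelope}
\delta_c(\eps)=\sup_{Z:X-Y-Z}\bP\{\ell(X\to Z)>\eps\},\qquad
\eps_c(\delta)=\inf\{\eps>0:\delta_c(\eps)\le\delta\},
\end{equation}
and called $\eps_c$ the \emph{PML envelope}.

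Saeidian~\cite{source} studied the \emph{Gaussian mechanism} $Y=X+N$, with independent noise $N\sim\cN(0,\sigma_N^2)$, and the envelope $\eps_d$ over deterministic post-processings. Theorem~2 of that paper states that $\eps_d(\delta)=\log\frac2\delta$ for $\delta<\frac12$ when $X$ is Gaussian with $\sigma_X^2\le3\sigma_N^2$. Its Theorem~3 states the same formula for small $\delta$ when $X$ has full support, the density of $Y$ has monotone tails, and $\Var[X\mid Y]\le\frac34\sigma_N^2$. The paper leaves three questions open: whether $\eps_c=\eps_d$, what happens outside these regimes, and what the envelope is for a bounded secret. We address all three. Along the way, we find that the two theorems are false as stated and hold for a smaller class of post-processings.

\textbf{Contributions.} Our results are the following.
\begin{itemize}[leftmargin=*]
\item For a bounded secret, we compute $\delta_c(\eps)$ exactly whenever the outputs that leak less than $\eps$ form an interval and those outside its closure leak more (Theorem~\ref{thm:main}). This is our main result. It gives the whole envelope for every bounded unimodal prior and every noise level. Theorem~\ref{thm:vector} extends it to rotation-invariant secrets in $\bR^d$.

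\item For every bounded prior, we obtain a closed form for $\delta_c$ above an explicit leakage level (Corollary~\ref{cor:closed}). For symmetric unimodal priors, it amounts to $\log\frac2\delta$ plus one correction term, and we find exactly when it is valid (Corollary~\ref{cor:symmetric}).

\item For every prior, $\eps_c=\eps_d$ (Lemma~\ref{lem:schemes}). Both are infinite for unbounded secrets (Theorem~\ref{thm:infinite}).

\item Over monotone post-processings, the formula $\log\frac2\delta$ holds under the variance condition of~\cite{source}, for all $\delta\in(0,1)$ and with no separate tail assumption. For Gaussian secrets, we give the exact value at every variance and show that the threshold $\sigma_X^2=3\sigma_N^2$ is sharp (Theorem~\ref{thm:monotone}).
\end{itemize}

\textbf{Related works.} On finite alphabets, \cite{envelopes} bounds the envelope from above by maximal leakage plus $\log\frac1\delta$ and from below using binary post-processings. It also computes the envelope of PML-extremal mechanisms in the high-privacy regime. The idea of merging revealing and unrevealing outcomes appears in~\cite[Ex.~7]{pml} and~\cite[Ex.~1]{envelopes}. Liu, Kawano, and Cao~\cite{liu} characterize tail guarantees on $\ell(X\to Y)$ for jointly Gaussian variables, without the supremum over post-processings.

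Choosing a post-processing in~\eqref{eq:envelope} is a problem of information design, and our method borrows from that field. Goldstein and Leitner~\cite{goldstein} pool strong types with weak ones in nested order. Kolotilin, Corrao, and Wolitzky~\cite{kcw} develop a general theory of such pairings, including dual prices and differential equations. They assume that the constraint function is increasing in the state and that the objective is strictly increasing in the action. Neither assumption holds here, and we do not use their theorems. The new ingredient that makes nested pairing optimal in our setting is an exchange inequality for Gaussian likelihood ratios (Lemma~\ref{lem:exchange}).

\section{Background}
\textbf{Notation.} We write $\Phi$ for the standard Gaussian CDF, $Q=1-\Phi$, and $t^+=\max\{t,0\}$. Logarithms are natural. The interval $(c,c')$ is empty if $c\ge c'$, and $P_Y(c,c')$ is its probability under the law of $Y$. We use $\inf\emptyset=\infty$ and $\sup\emptyset=0$. The secret is non-constant and need not have a density. Its support is $\cS$, and $\cS_0$ is a countable dense subset of $\cS$. It is real-valued except where we say otherwise. In $\bR^d$, the noise is $\cN(0,\sigma_N^2I)$.

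Let $L(x,y)=f_{Y\mid X=x}(y)/f_Y(y)$, so that $\log L$ is the information density. A post-processing is a random variable $Z$ with values in a standard Borel space such that $X-Y-Z$ is a Markov chain. Its PML is $\ell(X\to z)=D_\infty(P_{X\mid Z=z}\Vert P_X)$~\cite{pml_general}. The posterior $P_{X\mid Z=z}$ has density
\[
\Lambda_z(x)=\bE[L(x,Y)\mid Z=z]
\]
with respect to $P_X$. By Fatou's lemma, $\Lambda_z$ is lower semi-continuous. Its essential supremum is therefore its supremum over $\cS$, or over $\cS_0$, and
\begin{equation}
\label{eq:pml}
\ell(X\to z)=\log\sup_{x\in\cS}\Lambda_z(x)=\log\sup_{x\in\cS_0}\Lambda_z(x).
\end{equation}
Two special cases are the leakage of an unprocessed output and that of an event:
\[
\ell(y)=\log\sup_{x\in\cS}L(x,y),\qquad
\ell(X\to\cE)=\log\sup_{x\in\cS}\frac{P_{Y\mid X=x}(\cE)}{P_Y(\cE)}.
\]
Following~\cite{source}, for $\delta\in(0,1)$ we put
\[
\bar\eps_Z(\delta)=\sup\{t\ge0:\bP\{\ell(X\to Z)>t\}\ge\delta\},\qquad
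\eps_d(\delta)=\sup_{h\text{ measurable}}\bar\eps_{h(Y)}(\delta).
\]
The \emph{monotone envelope} $\eps_m(\delta)$ is the same supremum over monotone $h:\bR\to\bR$. This class contains rounding, clipping, and thresholding.

\section{PML Envelope of the Gaussian Mechanism}

\subsection{Properties of the Gaussian Mechanism}
For every prior, the likelihood ratio has the form
\begin{equation}
\label{eq:form}
L(x,y)=\exp\Big(\frac{xy-x^2/2}{\sigma_N^2}-\psi(y)\Big),\qquad
\psi(y)=\log\bE\exp\Big(\frac{Xy-X^2/2}{\sigma_N^2}\Big).
\end{equation}
The function $\psi$ is real analytic and convex, with the standard derivatives (see, e.g.,~\cite{dytso})
\begin{equation}
\label{eq:derivatives}
\psi'(y)=\frac{\bE[X\mid Y=y]}{\sigma_N^2},\qquad
\psi''(y)=\frac{\Var[X\mid Y=y]}{\sigma_N^4}=\frac1{\sigma_N^2}+(\log f_Y)''(y).
\end{equation}

We first turn~\eqref{eq:envelope} into a linear problem. For a level $\eps>0$, let
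\[
u(x,y)=L(x,y)-e^\eps .
\]
An outcome leaks more than $\eps$ exactly when $u(x,Y)$ has positive conditional mean for some $x\in\cS$. This suggests the following definition.

\begin{definition}
An \emph{$\eps$-scheme} is a finite or countable family of points $x_j\in\cS$ and measurable functions $k_j\ge0$ such that $\sum_jk_j\le1$ and $\bE[k_j(Y)u(x_j,Y)]>0$ for every $j$. Its \emph{mass} is $\sum_j\bE[k_j(Y)]$.
\end{definition}

\begin{lemma}
\label{lem:schemes}
The following hold for every prior on $\bR^d$ and every $\eps>0$.
\begin{enumerate}
\item $\delta_c(\eps)$ is the supremum of the masses of $\eps$-schemes. It is unchanged if $Z$ in~\eqref{eq:envelope} is restricted to functions of $Y$ with finitely many values.
\item $\eps_c(\delta)=\eps_d(\delta)$ for all $\delta\in(0,1)$.
\item Let $\xi_1,\xi_2,\dots$ list the points $\xi\in\cS_0$ with $\sup_yu(\xi,y)>0$. Then
\begin{equation}
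\label{eq:dual}
\delta_c(\eps)=\min_{\lambda_1,\lambda_2,\dots\ge0}\ \bE\Big[\sup_j\big(1+\lambda_ju(\xi_j,Y)\big)^+\Big].
\end{equation}
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
The proof, in Appendix~\ref{app:schemes}, combines classical purification and duality theorems.
\end{IEEEproof}

\subsection{Unbounded Secret}
\begin{theorem}
\label{thm:infinite}
If $\cS\subset\bR^d$ is unbounded, then $\eps_c(\delta)=\eps_d(\delta)=\infty$ for all $\delta\in(0,1)$.
\end{theorem}
\begin{IEEEproof}
Fix an integer $n\ge2$, and choose $r$ with $\bP\{|N|\le r\}\ge0.9$. There are infinitely many disjoint balls of radius $r$ centered in $\cS$. All but finitely many have $P_Y$-probability below $1/n$. Pick $n$ such balls, with centers $x_1,\dots,x_n$. Since $P_Y$ is atomless, they can be enlarged to a partition $\cE_1,\dots,\cE_n$ of $\bR^d$ with $P_Y(\cE_j)=1/n$. Then $P_{Y\mid X=x_j}(\cE_j)\ge0.9$, so every cell leaks at least $\log(0.9n)$. Hence $\eps_d(\delta)\ge\log(0.9n)$ for all $n$, and Lemma~\ref{lem:schemes}(ii) gives the same for $\eps_c$.
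\end{IEEEproof}

This contradicts~\cite[Thms.~2 and~3]{source}. For example, at $\delta=0.4$, six cells already give $\log5.4>\log\frac2\delta$. The proofs in~\cite{source} take two of the cells to be entire tails, because a tail has the largest leakage among events of its probability. The quantity to be maximized, however, is the least leakage in a disjoint family, and a single tail can supply any number of cells with a revealing piece.

The cells in our construction are not intervals. When the cells must be intervals, the formula of~\cite{source} is correct, and it holds over the full range of $\delta$.

\begin{theorem}
\label{thm:monotone}
Suppose $\cS=\bR$, and let $\delta\in(0,1)$.
\begin{enumerate}
\item If $\Var[X\mid Y=y]\le\frac34\sigma_N^2$ for all $y$, then $\eps_m(\delta)=\log\frac2\delta$.
\item If $f_Y$ is even and unimodal, and $\bP\{|Y|>t_\delta\}=\delta$, then
\[
\eps_m(\delta)=\log\sup_{\Delta>0}\frac{2\Phi\big(\frac{\Delta}{2\sigma_N}\big)-1}{P_Y(t_\delta,t_\delta+\Delta)}.
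\]
\item If $X\sim\cN(0,\sigma_X^2)$, then $\eps_m(\delta)=\log\frac2\delta$ if and only if $\sigma_X^2\le3\sigma_N^2$. In particular, the constant $\frac34$ in (i) cannot be increased for any $\delta$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
The proof is in Appendix~\ref{app:monotone}.
\end{IEEEproof}

\subsection{Bounded Secret}
Now let $\cS$ be compact, with $a=\min\cS$ and $b=\max\cS$.

\begin{definition}
A level $\eps>0$ is \emph{regular} if there is a non-empty interval $\cD=(y_-,y_+)$, possibly unbounded, such that $\ell(y)<\eps$ on $\cD$ and $\ell(y)>\eps$ on $\cB=\bR\setminus\overline{\cD}$.
\end{definition}

\begin{lemma}
\label{lem:regular}
\begin{enumerate}
\item Every $\eps>\eps_0:=\max_{y\in[a,b]}\ell(y)$ is regular, with $y_-<a$ and $y_+>b$.
\item Suppose $\cS=[a,b]$ and $f_Y$ is unimodal. Then $\ell$ is first strictly decreasing and then strictly increasing. Every $\eps>\min_y\ell(y)$ is regular, and $\delta_c(\eps)=1$ at all other levels.
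\end{enumerate}
\end{lemma}
\begin{IEEEproof}
The function $\ell$ is continuous, and $L(\cdot,y)$ is maximized at a point of $\cS$ nearest to $y$. Since $a<\bE[X\mid Y=y]<b$, \eqref{eq:form} and~\eqref{eq:derivatives} show that $L(a,\cdot)$ is strictly decreasing and $L(b,\cdot)$ is strictly increasing. Thus $\ell$ is strictly decreasing on $(-\infty,a]$ and strictly increasing on $[b,\infty)$, which gives (i). In case (ii), $\ell=-\log(\sqrt{2\pi}\sigma_Nf_Y)$ on $[a,b]$, and the analytic function $f_Y$ is not constant on any interval. This gives the shape of $\ell$ and the regular levels. At the other levels, $\ell(Y)>\eps$ almost surely.
\end{IEEEproof}

Part (ii) covers every bounded unimodal prior, because the convolution of a unimodal law with a log-concave density is unimodal~\cite{ibragimov}. By~\eqref{eq:derivatives}, it also covers every prior with $\cS=[a,b]$ and $\Var[X\mid Y]\le\sigma_N^2$.

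Fix a regular level $\eps$. For $s\in\cD$ and $y\notin\cD$, define the \emph{exchange rate}
\begin{equation}
\label{eq:rate}
R(s,y)=\max_{x\in\cS}\frac{L(x,y)-e^\eps}{e^\eps-L(x,s)}=\max_{x\in\cS}\frac{u(x,y)}{|u(x,s)|}.
\end{equation}
This is the amount of probability at $s$ that can be merged with one unit of probability at $y$ before the leakage of the merged outcome falls to $\eps$. By compactness of $\cS$, the function $R$ is continuous. It is positive for $y\in\cB$ and zero when $y$ is an endpoint of $\cD$.

The post-processing we have in mind starts at an endpoint of $\cD$. As $y$ moves outward, it is paired with a point $\gamma(y)$ that moves inward as fast as the exchange rate allows:
\begin{equation}
\label{eq:ode}
f_Y(\gamma(y))\,\gamma'(y)=-R(\gamma(y),y)\,f_Y(y).
\end{equation}

\begin{lemma}
\label{lem:ode}
If $y_+<\infty$, there is a unique continuous non-increasing map $\gamma_+:[y_+,\infty)\to[y_-,y_+]$ such that $\gamma_+(y_+)=y_+$, $\gamma_+(y)<y_+$ for $y>y_+$, and~\eqref{eq:ode} holds wherever $\gamma_+(y)\in\cD$.
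\end{lemma}
\begin{IEEEproof}
The proof is in Appendix~\ref{app:ode}.
\end{IEEEproof}

Applying the lemma to $(-X,-Y)$ gives the corresponding solution $\gamma_-$ on $(-\infty,y_-]$ with $\gamma_-(y_-)=y_-$. Let
\[
c_+=\lim_{y\to\infty}\gamma_+(y),\qquad c_-=\lim_{y\to-\infty}\gamma_-(y),
\]
with the convention that $c_\pm=y_\pm$ if $y_\pm$ is infinite. Our main result is that no post-processing does better than this pairing.

\begin{theorem}
\label{thm:main}
Let $X$ be bounded and let $\sigma_N>0$ be arbitrary. At every regular level $\eps$,
\begin{equation}
\label{eq:main}
\delta_c(\eps)=1-P_Y(c_-,c_+).
\end{equation}
In particular, for every bounded unimodal prior and every $\delta\in(0,1)$,
\[
\eps_c(\delta)=\eps_d(\delta)=\inf\big\{\eps>\min_y\ell(y):P_Y\big(c_-(\eps),c_+(\eps)\big)\ge1-\delta\big\}.
\]
\end{theorem}
\begin{IEEEproof}
The second claim follows from the first and Lemmas~\ref{lem:schemes} and~\ref{lem:regular}. We describe each construction on the right side of $\cD$ and write $\gamma=\gamma_+$. The left side follows by reflection, and a side with an infinite endpoint is omitted. By~\eqref{eq:ode}, $\gamma$ is a decreasing $C^1$ bijection from the interval $\{y:\gamma(y)\in\cD\}$ onto $(c_+,y_+)$. For any subinterval $I$ of the former and any measurable $g$ that is bounded on $\gamma(I)$,
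\begin{equation}
\label{eq:change}
\int_{\gamma(I)}g\,dP_Y=\int_Ig(\gamma(y))\,R(\gamma(y),y)\,P_Y(dy).
\end{equation}

\underline{Lower bound:} Fix $\eta\in(0,1)$ and a compact interval $K\subset(\max\{c_-,c_+\},y_+)$. For $y\in\gamma^{-1}(K)$, put
\[
H(x,y)=u(x,y)+(1-\eta)R(\gamma(y),y)\,u(x,\gamma(y)).
\]
If $x$ attains the maximum in $R(\gamma(y),y)$, then $H(x,y)=\eta\,u(x,y)>0$. By continuity and compactness, we can split $\gamma^{-1}(K)$ into finitely many non-degenerate intervals $I_j$ and choose $x_j\in\cS$ with $H(x_j,\cdot)>0$ on $I_j$. Set
\begin{equation}
\label{eq:pairs}
k_j=\ind_{I_j}+(1-\eta)\ind_{\gamma(I_j)}.
\end{equation}
By~\eqref{eq:change}, $\bE[k_j(Y)u(x_j,Y)]=\int_{I_j}H(x_j,y)\,P_Y(dy)>0$.

Do the same on the left with a compact interval $K'\subset(y_-,c_-)$, which is disjoint from $K$. Split the unused part of $\cB$ according to the first index $j$ with $u(\xi_j,y)>0$. Add the indicator of each piece of positive probability, with the point $\xi_j$. The result is an $\eps$-scheme of mass $P_Y(\cB)+(1-\eta)P_Y(K\cup K')$. Let $\eta\downarrow0$ and let $K$ and $K'$ exhaust their intervals. Lemma~\ref{lem:schemes}(i) gives $\delta_c(\eps)\ge1-P_Y(c_-,c_+)$.

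\underline{Upper bound:} We may assume $c_-<c_+$. Then $c_+\in\cD$, and $\gamma$ maps all of $(y_+,\infty)$ onto $(c_+,y_+)$. The argument rests on the following lemma, proved in Appendix~\ref{app:exchange}. Its second part compares crossing pairs with nested pairs.

\begin{lemma}
\label{lem:exchange}
Let $y_-<s_1<s_2<y_+<y_1<y_2$. Then
\begin{enumerate}
\item $R(s_1,y_1)\le R(s_2,y_1)$, and
\item $R(s_1,y_1)\,R(s_2,y_2)\le R(s_1,y_2)\,R(s_2,y_1)$.
\end{enumerate}
\end{lemma}

On a compact subinterval of $\cD$, the functions $\log|u(x,\cdot)|$, $x\in\cS$, have a common Lipschitz constant. By~\eqref{eq:rate}, the functions $\log R(\cdot,y)$, $y>y_+$, have the same constant. Hence
\[
\theta(s,y)=\limsup_{n\to\infty}\,n\big[\log R(s+\tfrac1n,y)-\log R(s,y)\big]
\]
is Borel measurable, and it is bounded uniformly in $y$ when $s$ ranges over a compact subset of $\cD$. For each $y$, it equals $\partial_s\log R(s,y)$ for almost every $s$. By Lemma~\ref{lem:exchange}, $\theta$ is non-negative and non-increasing in $y$. Define $w_+:\cD\to(0,1]$ by $w_+(s)=1$ for $s\le c_+$ and
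\[
w_+(s)=\exp\Big(-\int_{c_+}^s\theta\big(r,\gamma^{-1}(r)\big)\,dr\Big),\qquad s>c_+.
\]

Fix $y>y_+$. The function $s\mapsto\log\big(w_+(s)R(s,y)\big)$ is locally Lipschitz. Almost everywhere, its derivative is $\theta(s,y)\ge0$ for $s<c_+$, and $\theta(s,y)-\theta(s,\gamma^{-1}(s))$ for $s>c_+$. The latter is non-negative when $s<\gamma(y)$, since then $\gamma^{-1}(s)>y$. It is non-positive when $s>\gamma(y)$. The function is thus maximized at $s=\gamma(y)$:
\begin{equation}
\label{eq:potential}
w_+(s)R(s,y)\le\beta(y):=w_+(\gamma(y))\,R(\gamma(y),y),\qquad s\in\cD.
\end{equation}

Define $w_-$, and $\beta$ on $(-\infty,y_-)$, by reflection. For an omitted side, take $w_\pm=1$. Let $w=w_-w_+$. Since $c_-<c_+$, the function $w$ equals $w_-$ on $(y_-,c_-)$, $1$ on $(c_-,c_+)$, and $w_+$ on $(c_+,y_+)$. Put $q=1-w$ on $\cD$ and $q=1+\beta$ on $\cB$, so that $q\ge0$. By~\eqref{eq:change},
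\[
\int_{y_+}^\infty\beta\,dP_Y=\int_{c_+}^{y_+}w\,dP_Y,
\]
and likewise on the left. Therefore
\begin{equation}
\label{eq:value}
\bE[q(Y)]=1-\int_\cD w\,dP_Y+\int_\cB\beta\,dP_Y=1-P_Y(c_-,c_+).
\end{equation}

Now let $x\in\cS$ be such that $u(x,\cdot)$ is positive somewhere, and set
\[
\lambda(x)=\sup_{s\in\cD}\frac{w(s)}{|u(x,s)|}.
\]
If $u(x,y)>0$, then $y\in\cB$, and \eqref{eq:rate} and~\eqref{eq:potential} give $\lambda(x)u(x,y)\le\sup_sw(s)R(s,y)\le\beta(y)$. In particular, $\lambda(x)$ is finite. The bound $\lambda(x)u(x,y)\le\beta(y)$ is trivial at the other points of $\cB$. On $\cD$, we have $\lambda(x)u(x,\cdot)\le-w$ by definition. Thus
\begin{equation}
\label{eq:certificate}
1+\lambda(x)u(x,y)\le q(y),\qquad y\in\cD\cup\cB.
\end{equation}
This applies to every point $x_j$ of an $\eps$-scheme, so
\[
\sum_j\bE[k_j(Y)]\le\sum_j\bE\big[k_j(Y)\big(1+\lambda(x_j)u(x_j,Y)\big)\big]\le\bE[q(Y)].
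\]
Lemma~\ref{lem:schemes}(i) and~\eqref{eq:value} now give the upper bound.
\end{IEEEproof}

At high leakage levels, the maximum in~\eqref{eq:rate} is attained at an endpoint of $\cS$, and~\eqref{eq:ode} can be integrated. The next two corollaries are proved in Appendices~\ref{app:closed} and~\ref{app:symmetric}.

\begin{cor}
\label{cor:closed}
Let $X$ have any bounded prior. Suppose $\eps>\eps_0$ or, more generally, that $\eps$ is regular with $y_-\le a$ and $y_+\ge b$. Then $\delta_c(\eps)=1-P_Y(t_L,t_R)$, where $t_L$ and $t_R$ are the unique solutions of
\[
\Phi\Big(\frac{t_L-a}{\sigma_N}\Big)=e^\eps P_Y(-\infty,t_L),\qquad
\Phi\Big(\frac{b-t_R}{\sigma_N}\Big)=e^\eps P_Y(t_R,\infty).
\]
Here $t_L=-\infty$ or $t_R=\infty$ if the corresponding equation has no solution. If $\sigma_N\ge\frac32(b-a)$, then $\eps_c(\frac12)>\eps_0$, so this formula determines $\eps_c(\delta)$ for all $\delta\le\frac12$.
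\end{cor}

\begin{cor}
\label{cor:symmetric}
Let $P_X$ be symmetric and unimodal with $\cS=[-A,A]$. Let $\delta\in(0,1)$, let $\bP\{|Y|>t_\delta\}=\delta$, and put
\begin{equation}
\label{eq:closed}
\eps^*(\delta)=\log\frac2\delta+\log\Phi\Big(\frac{A-t_\delta}{\sigma_N}\Big).
\end{equation}
Then $\eps_c(\delta)\ge\eps^*(\delta)$, with equality if and only if $\eps^*(\delta)\ge\ell(A)$. Equality holds for all $\delta\in(0,1)$ if and only if $2\Phi(A/\sigma_N)\ge e^{\ell(A)}$.
\end{cor}

For example, if $X$ is uniform on $[-\sigma_N,\sigma_N]$, then $e^{\ell(A)}\approx1.672$ and $2\Phi(1)\approx1.683$. In this case~\eqref{eq:closed} is the entire envelope.

\subsection{Vector Secret}
Let $X$ be bounded and rotation-invariant in $\bR^d$, where $d\ge2$. Let $\tilde\cS$ be the support of $|X|$, and put $\tilde L(\rho,r)=L(\rho\mathbf e,r\mathbf e)$ for any unit vector $\mathbf e$.

\begin{theorem}
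\label{thm:vector}
Suppose that $\ell(y)<\eps$ for $|y|<y_+$ and $\ell(y)>\eps$ for $|y|>y_+$, where $0<y_+<\infty$. Define $R$, $\gamma_+$, and $c_+$ as above, with $y_-=0$ and with $(\tilde\cS,\tilde L,f_{|Y|})$ in place of $(\cS,L,f_Y)$. Then
\[
\delta_c(\eps)=\bP\{|Y|>c_+\}.
\]
If $X$ has a log-concave density, the hypothesis holds for every $\eps>\ell(0)$, and $\delta_c(\eps)=1$ at all other levels.
\end{theorem}
\begin{IEEEproof}
The proof is in Appendix~\ref{app:vector}.
\end{IEEEproof}

\section{Discussion and Conclusions}
We close with two remarks. First, the exact envelope can grow far more slowly than $\log\frac1\delta$, which is the rate of the maximal leakage bound in~\cite{envelopes}. If $X$ is uniform on $[-A,A]$, then $L(A,y)\sim2Ay/\sigma_N^2$ as $y\to\infty$, and $t_\delta\sim\sigma_N\sqrt{2\log(1/\delta)}$ as $\delta\downarrow0$. Since $e^{\eps^*(\delta)}=\bE[L(A,Y)\mid Y>t_\delta]$, Corollary~\ref{cor:symmetric} gives
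\[
\eps_c(\delta)=\tfrac12\log\log\tfrac1\delta+\log\frac{2\sqrt2A}{\sigma_N}+o(1).
\]

Second, concentration of the prior and boundedness of its support play different roles. The variance condition of~\cite{source} protects against monotone processing. Against arbitrary processing, no amount of Gaussian noise gives a finite envelope unless the secret is bounded.

For bounded priors at non-regular levels, and for bounded vector secrets without rotation invariance, we have only the variational formula~\eqref{eq:dual}. An explicit solution in those cases remains open.

\appendices

\section{Proof of Lemma~\ref{lem:schemes}}
\label{app:schemes}
\begin{enumerate}
\item Given $Z$, let $\mathcal A_j$ be the set of $z$ for which $j$ is the first index with $\Lambda_z(\xi_j)>e^\eps$. By~\eqref{eq:pml}, these sets partition $\{z:\ell(X\to z)>\eps\}$. Discard those of probability zero, and put $k_j(y)=P_{Z\mid Y=y}(\mathcal A_j)$. Then
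\[
\bE[k_j(Y)u(\xi_j,Y)]=\bE\big[\ind_{\mathcal A_j}(Z)(\Lambda_Z(\xi_j)-e^\eps)\big]>0.
\]
So $(\xi_j,k_j)$ is an $\eps$-scheme of mass $\bP\{\ell(X\to Z)>\eps\}$.

Conversely, any scheme can be cut down to finitely many terms $j=1,\dots,n$ with arbitrarily small loss of mass. The Dvoretzky--Wald--Wolfowitz theorem~\cite{dww} states the following. Given finitely many finite atomless measures $\nu_i$ and measurable $k_0,\dots,k_n\ge0$ with sum $1$, there is a measurable partition $\cE_0,\dots,\cE_n$ with $\nu_i(\cE_j)=\int k_j\,d\nu_i$ for all $i,j$. Apply it to $P_Y$ and the measures $P_{Y\mid X=x_i}$, with $k_0=1-\sum_{j\ge1}k_j$. Each cell $\cE_j$ with $j\ge1$ then has probability $\bE[k_j(Y)]$ and leaks more than $\eps$.

\item If $0<\eps<\eps_c(\delta)$, then $\delta_c(\eps)>\delta$, and (i) gives $\eps_d(\delta)\ge\eps$. Hence $\eps_d\ge\eps_c$.

For the converse, let $0<\eps'<\eps$, and take an $\eps$-scheme of mass $m\in(0,1)$. Put $m'=\min\{1,e^{\eps-\eps'}m\}$ and
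\[
k_j'=k_j+\frac{(m'-m)\,\bE[k_j(Y)]}{m(1-m)}\Big(1-\sum_ik_i\Big).
\]
Then $\sum_jk'_j\le1$ and $\bE[k_j'(Y)]=\frac{m'}m\bE[k_j(Y)]$. Moreover,
\[
\bE[k_j'(Y)L(x_j,Y)]>e^\eps\,\bE[k_j(Y)]\ge e^{\eps'}\,\bE[k_j'(Y)].
\]
So $(x_j,k_j')$ is an $\eps'$-scheme of mass $m'$. An $\eps$-scheme of mass $1$ is already an $\eps'$-scheme. Thus $\delta_c(\eps')\ge\min\{1,e^{\eps-\eps'}\delta_c(\eps)\}$. If $\eps<\eps_d(\delta)$, then $\delta_c(\eps)\ge\delta$. It follows that $\delta_c(\eps')>\delta$ and $\eps_c(\delta)\ge\eps'$. Hence $\eps_c\ge\eps_d$.

\item For the scheme built from $Z$ in (i) and any $\lambda_j\ge0$, the mass is at most $\sum_j\bE[k_j(Y)(1+\lambda_ju(\xi_j,Y))]$. This is at most the expectation in~\eqref{eq:dual}, which proves one inequality.

For the other, let $V_n$ be the supremum of $\sum_{j\le n}\bE[k_j(Y)]$ over $k_j\ge0$ with $\sum_{j\le n}k_j\le1$, subject to $\bE[k_j(Y)u(\xi_j,Y)]\ge0$ for $j\le n$. The choice $k_j=\frac1n\ind\{u(\xi_j,\cdot)>0\}$ satisfies these $n$ constraints strictly. Mixing any feasible family with it gives an $\eps$-scheme, so $V_n\le\delta_c(\eps)$. A concave program with finite value and a strictly feasible point has no duality gap, and its dual is attained~\cite[Sec.~8.6]{luenberger}. Maximizing the Lagrangian pointwise, we get multipliers $\lambda^{(n)}_j\ge0$ with
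\[
V_n=\bE\Big[\max_{j\le n}\big(1+\lambda_j^{(n)}u(\xi_j,Y)\big)^+\Big].
\]
This finishes the proof if the list $(\xi_j)$ is finite. Otherwise, note that $\lambda_j^{(n)}\,\bE[u(\xi_j,Y)^+]\le V_n\le1$. Along a subsequence, $\lambda_j^{(n)}$ therefore converges to a finite $\lambda_j$ for every $j$. By Fatou's lemma, the expectation in~\eqref{eq:dual} at these limits is at most $\delta_c(\eps)$.
\end{enumerate}

\section{Proof of Theorem~\ref{thm:monotone}}
\label{app:monotone}
The fibers of a monotone map are intervals or points. For a bounded interval $I$ of length $|I|>0$, the best $x$ is the midpoint. As in~\cite[Lemma~2]{source}, this gives
\begin{equation}
\label{eq:interval}
\ell(X\to I)=\log\frac{2\Phi\big(\frac{|I|}{2\sigma_N}\big)-1}{P_Y(I)}.
\end{equation}
An unbounded interval leaks $-\log P_Y(I)$, and a one-point fiber leaks $\ell(y)=-\log(\sqrt{2\pi}\sigma_Nf_Y(y))$. Both are limits of~\eqref{eq:interval}. We use two observations.
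\begin{itemize}
\item[(a)] Let $K$ be a compact interval with $P_Y(K)>1-\delta$. If~\eqref{eq:interval} is at most $\eps$ for every bounded interval meeting $K$, then $\eps_m(\delta)\le\eps$. Indeed, every fiber that leaks more than $\eps$ must then avoid $K$.
\item[(b)] Under an even unimodal density, the probability of an interval of length $\Delta$ is non-increasing in the distance from its midpoint to $0$. So, for $c\ge0$, such an interval that meets $[-c,c]$ has at least the probability of $(c,c+\Delta)$.
\end{itemize}

\begin{enumerate}
\item Cutting off two tails of probability $\delta/2$, as in~\cite{source}, gives $\eps_m(\delta)\ge\log\frac2\delta$.

For the converse, we use Caffarelli's contraction theorem~\cite{caffarelli} in dimension one. If a smooth positive density $f$ with CDF $F$ satisfies $-(\log f)''\ge\kappa^{-2}$, then $F^{-1}\circ\Phi$ is $\kappa$-Lipschitz. By~\eqref{eq:derivatives}, $-(\log f_Y)''\ge1/(4\sigma_N^2)$, so $\tau=F_Y^{-1}\circ\Phi$ is $2\sigma_N$-Lipschitz.

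Take $c>0$ with $2Q(c)<\delta$, and let $K=\tau([-c,c])$. A bounded interval $I$ meeting $K$ equals $\tau(I')$, where $I'$ meets $[-c,c]$. Let $\Delta=|I'|$. Since $|I|\le2\sigma_N\Delta$, the numerator in~\eqref{eq:interval} is at most $1-2Q(\Delta)$. Log-concavity of $Q$ gives $Q(c+\Delta)Q(0)\le Q(c)Q(\Delta)$. Together with (b), this yields
\[
P_Y(I)\ge Q(c)-Q(c+\Delta)\ge Q(c)\big(1-2Q(\Delta)\big).
\]
By (a), $\eps_m(\delta)\le-\log Q(c)$. Now let $2Q(c)\uparrow\delta$.

\item Let $M(c,\Delta)=\exp\ell(X\to(c,c+\Delta))$. Split each of the two tails $\{|y|>t_\delta\}$ into consecutive intervals of length $\Delta$, and keep $[-t_\delta,t_\delta]$ as one cell. By (b), each tail cell leaks at least $\log M(t_\delta,\Delta)$. This proves the lower bound.

By (a) and (b), $\eps_m(\delta)\le\log\sup_\Delta M(c,\Delta)$ for every $c>t_\delta$. The function $M$ extends continuously to $\bR\times[0,\infty]$, with $M(c,0)=e^{\ell(c)}$ and $M(c,\infty)=1/P_Y(c,\infty)$. Since $[0,\infty]$ is compact, the supremum over $\Delta$ is continuous in $c$. Now let $c\downarrow t_\delta$.

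\item Put $\sigma_Y^2=\sigma_X^2+\sigma_N^2$. The posterior variance is $\sigma_X^2\sigma_N^2/\sigma_Y^2$, so (i) applies exactly when $\sigma_X^2\le3\sigma_N^2$. Otherwise $\sigma_Y>2\sigma_N$, and
\[
M(t_\delta,\Delta)=\frac2\delta\cdot\frac{1-2Q\big(\frac{\Delta}{2\sigma_N}\big)}{1-\frac2\delta Q\big(\frac{t_\delta+\Delta}{\sigma_Y}\big)}>\frac2\delta
\]
for large $\Delta$, because $Q\big(\frac{\Delta}{2\sigma_N}\big)\big/Q\big(\frac{t_\delta+\Delta}{\sigma_Y}\big)\to0$. The claim follows from (ii).
\end{enumerate}

\section{Proofs for the Gaussian Mechanism with a Bounded Secret}

\subsection{Proof of Lemma~\ref{lem:exchange}}
\label{app:exchange}
We need a convexity property of~\eqref{eq:form}.

\begin{lemma}
\label{lem:convex}
Let $x_1\ne x_2$ and $\mu>0$. Write $L_j=L(x_j,\cdot)$, $u_j=u(x_j,\cdot)$, and $G=u_2-\mu u_1$. If $\mu\ge1$, then $G/L_1$ is strictly convex. If $\mu<1$, then $G/L_2$ is strictly concave.
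\end{lemma}
\begin{IEEEproof}
We have
\[
\frac G{L_1}=\frac{L_2}{L_1}+(\mu-1)\frac{e^\eps}{L_1}-\mu,\qquad
\frac G{L_2}=1-\mu\frac{L_1}{L_2}-(1-\mu)\frac{e^\eps}{L_2}.
\]
By~\eqref{eq:form}, the ratios $L_2/L_1$ and $L_1/L_2$ are exponentials of non-constant affine functions, hence strictly convex. Each $1/L_j$ is the exponential of a convex function, hence convex.
\end{IEEEproof}

We now prove the two parts of Lemma~\ref{lem:exchange}.
\begin{enumerate}
\item Let $x$ attain $R(s_1,y_1)$. Since $L(x,\cdot)$ is log-concave, $L(x,s_2)\ge\min\{L(x,s_1),L(x,y_1)\}$. As $L(x,s_2)<e^\eps<L(x,y_1)$, we get $L(x,s_2)\ge L(x,s_1)$. Using the same $x$ in $R(s_2,y_1)$ proves the claim.

\item Let $x_j$ attain $R(s_j,y_j)$ for $j=1,2$, and write $u_j=u(x_j,\cdot)$. Then $u_1(y_1)>0$ and $u_2(y_2)>0$, while both functions are negative at $s_1$ and $s_2$. The left side of the claim is
\[
\Pi=\frac{u_1(y_1)\,u_2(y_2)}{|u_1(s_1)|\,|u_2(s_2)|}.
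\]
Put
\[
\mu_1=\frac{u_2(s_1)}{u_1(s_1)}>0,\qquad\mu_2=\frac{u_2(s_2)}{u_1(s_2)}>0,\qquad\mu_3=\frac{u_2(y_1)}{u_1(y_1)}.
\]
If $\mu_1\le\mu_2$, then
\[
R(s_1,y_2)R(s_2,y_1)\ge\frac{u_2(y_2)}{|u_2(s_1)|}\cdot\frac{u_1(y_1)}{|u_1(s_2)|}=\frac{\mu_2}{\mu_1}\,\Pi\ge\Pi.
\]

Suppose instead that $\mu_1>\mu_2$, so that $x_1\ne x_2$. The optimality of $x_1$ gives $\mu_3\le\mu_1$, and the optimality of $x_2$ gives
\begin{equation}
\label{eq:opt}
u_2(y_2)\ge\mu_2u_1(y_2).
\end{equation}
Let $\mu=\max\{\mu_2,\mu_3\}\le\mu_1$ and $G=u_2-\mu u_1$. Then
\[
G(s_1)\le0,\qquad G(s_2)\ge0,\qquad G(y_1)\le0.
\]
No strictly convex function has these signs at $s_1<s_2<y_1$. By Lemma~\ref{lem:convex}, $\mu<1$ and $G/L_2$ is strictly concave. The signs at $s_2$ and $y_1$ then force $G(y_2)<0$, that is,
\[
0<u_2(y_2)<\mu\,u_1(y_2).
\]
Comparing with~\eqref{eq:opt}, we see that $\mu\ne\mu_2$. Hence $\mu=\mu_3$ and $u_2(y_1)=\mu\,u_1(y_1)>0$. Finally,
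\[
R(s_1,y_2)R(s_2,y_1)\ge\frac{u_1(y_2)}{|u_1(s_1)|}\cdot\frac{u_2(y_1)}{|u_2(s_2)|}=\frac{\mu\,u_1(y_2)}{u_2(y_2)}\,\Pi>\Pi.
\]
\end{enumerate}

\subsection{Proof of Lemma~\ref{lem:ode}}
\label{app:ode}
Let $\bar v=P_Y(\cD)$. For $v\in(0,\bar v)$, define $s(v)\in\cD$ by $P_Y(s(v),y_+)=v$. In the variable $v(y)=P_Y(\gamma(y),y_+)$, equation~\eqref{eq:ode} reads
\[
v'=F(y,v),\qquad F(y,v)=f_Y(y)\,R(s(v),y).
\]
The function $F$ is continuous on $[y_+,\infty)\times(0,\bar v)$ and positive for $y>y_+$. By Lemma~\ref{lem:exchange}(i), it is non-increasing in $v$.

Call $v:[y_+,\infty)\to[0,\bar v]$ a \emph{path} if it is continuous, non-decreasing, positive for $y>y_+$, and solves the equation at every $y>y_+$ with $v(y)<\bar v$. We must show that exactly one path starts at $0$. On an interval where one path lies strictly above another, the upper path has no larger derivative. The only possible exception is the point where it reaches $\bar v$. So the distance between two paths is non-increasing, which proves uniqueness.

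For large $n$, Peano's theorem gives a maximal solution $v_n$ with $v_n(y_+)=1/n$. Being non-decreasing, it either exists for all $y$ or tends to $\bar v$ at a finite point. In the latter case, extend it by the constant $\bar v$. Each $v_n$ is then a path, so $|v_n-v_m|\le|1/n-1/m|$. Hence $v_n$ converges uniformly to a continuous non-decreasing $v$ with $v(y_+)=0$. Monotonicity of $F$ gives
\[
v_n(y)\ge\min\Big\{\frac{\bar v}2,\ \int_{y_+}^yF\big(r,\tfrac{\bar v}2\big)\,dr\Big\},
\]
so $v(y)>0$ for $y>y_+$. On compact intervals where $0<v<\bar v$, we can pass to the limit in the integral form of the equation. Thus $v$ is a path.

\subsection{Proof of Corollary~\ref{cor:closed}}
\label{app:closed}
The equation for $t_R$ says that $\bE[L(b,Y)\mid Y>t_R]=e^\eps$. Since $L(b,\cdot)$ is strictly increasing, this conditional mean increases strictly and continuously from $1$ to $\sup_yL(b,y)$. Also, $\ell=\log L(b,\cdot)$ on $[b,\infty)$, and $y_+\ge b$. So a solution exists exactly when $y_+<\infty$, and it is unique. In that case $u(b,y_+)=0$ and $t_R<y_+$. If $y_+=\infty$, then $c_+=t_R=\infty$.

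Suppose $y_+<\infty$. We claim that $b$ attains $R(s,y)$ for all $s\in\cD$ and $y>y_+$. Let $x\in\cS$ satisfy $x<b$ and $u(x,y)>0$. Since $y>b$, the ratio $\mu=u(b,y)/u(x,y)$ exceeds $1$. The function $G=u(b,\cdot)-\mu\,u(x,\cdot)$ vanishes at $y$ and is non-negative at $y_+$. By Lemma~\ref{lem:convex}, $G/L(x,\cdot)$ is strictly convex, so $G(s)>0$. This means that $|u(b,s)|<\mu|u(x,s)|$, which proves the claim.

Equation~\eqref{eq:ode} now integrates to
\[
\int_{\gamma_+(y)}^yu(b,r)\,P_Y(dr)=0\qquad\text{as long as }\gamma_+(y)>y_-.
\]
If $c_+>y_-$, letting $y\to\infty$ gives $c_+=t_R$. If $c_+=y_-$, we get $\int_{y_-}^\infty u(b,r)\,P_Y(dr)\ge0$, so $t_R\le y_-$. Thus $c_+=\max\{t_R,y_-\}$, and by reflection $c_-=\min\{t_L,y_+\}$. As $t_L\ge y_-$ and $t_R\le y_+$, the intervals $(c_-,c_+)$ and $(t_L,t_R)$ coincide. Theorem~\ref{thm:main} gives the formula.

For the last claim, let $\kappa=(b-a)/\sigma_N\le\frac23$. For $y\in[a,b]$, we have $\sqrt{2\pi}\sigma_Nf_Y(y)\ge e^{-\kappa^2/2}$, so $\eps_0\le\kappa^2/2$. Split $\bR$ at the median of $Y$. One of the two halves has probability at least $\Phi(\kappa/2)$ given $X=a$ or given $X=b$. Hence $\eps_c(\frac12)\ge\log(2\Phi(\kappa/2))$. The function $\log(2\Phi(\kappa/2))-\kappa^2/2$ is concave and vanishes at $0$. It is positive at $\frac23$, since $\log(2\Phi(\frac13))>0.23>\frac29$. It is therefore positive on $(0,\frac23]$.

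\subsection{Proof of Corollary~\ref{cor:symmetric}}
\label{app:symmetric}
Write $\eps=\eps^*(\delta)$. Each of the two tails $\{|y|>t_\delta\}$ leaks exactly $\eps$, so $\eps_c(\delta)\ge\eps$. By Lemma~\ref{lem:regular}(ii) and symmetry, $\ell$ is strictly increasing in $|y|$. If $\eps\ge\ell(A)$, then $\eps$ is regular with $y_+=-y_-\ge A$. Corollary~\ref{cor:closed} applies with $t_R=-t_L=t_\delta$. It gives $\delta_c(\eps)=\delta$, and so $\eps_c(\delta)=\eps$.

Suppose that $\eps<\ell(A)$. The strictly increasing function $u(A,\cdot)$ has $P_Y$-integral zero over $(t_\delta,\infty)$ and is positive at $A$. It therefore vanishes at some $y_1\in(t_\delta,A)$. Since $y_1\in\cS$ and $u(y_1,y_1)>u(A,y_1)=0$, there is an interval $J\subset(t_\delta,y_1)$ on which $u(y_1,\cdot)>0$ and $u(A,\cdot)<0$. Then $J$ leaks more than $\eps$, as witnessed by $x=y_1$. The set $(t_\delta,\infty)\setminus J$ also leaks more than $\eps$, as witnessed by $x=A$. These two sets and their reflections have total probability $\delta$, so $\eps_c(\delta)>\eps$.

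Finally, $e^{\eps^*(\delta)}=\bE[L(A,Y)\mid Y>t_\delta]$ decreases to $2\Phi(A/\sigma_N)$ as $\delta\uparrow1$. This gives the last assertion.

\subsection{Proof of Theorem~\ref{thm:vector}}
\label{app:vector}
The function $\tilde L$ has the form~\eqref{eq:form} with the smooth convex function
\[
\psi(r)=\log\bE\exp\Big(\frac{r\langle X,\mathbf e\rangle-|X|^2/2}{\sigma_N^2}\Big).
\]
Since $f_Y$ is radial, $L(x,y)\le\tilde L(|x|,|y|)$, with equality when $x$ and $y$ lie on the same ray. In particular, $e^{\ell(y)}=\max_{\rho\in\tilde\cS}\tilde L(\rho,|y|)$. Apart from regularity, Lemmas~\ref{lem:ode} and~\ref{lem:exchange} and the constructions in the proof of Theorem~\ref{thm:main} use only three facts: the form~\eqref{eq:form} with $\psi$ smooth and convex, compactness of the support, and continuity and positivity of the output density. They therefore apply to $(\tilde\cS,\tilde L,f_{|Y|})$ on $(0,\infty)$, with the left side omitted.

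For the upper bound, we may assume $c_+>0$. Then~\eqref{eq:certificate} gives
\[
1+\lambda(|x|)\,u(x,y)\le1+\lambda(|x|)\big(\tilde L(|x|,|y|)-e^\eps\big)\le q(|y|)
\]
for almost every $y$ and every $x$ that can occur in a scheme. So every $\eps$-scheme has mass at most $\bE[q(|Y|)]=\bP\{|Y|>c_+\}$.

For the lower bound, take the finitely many compactly supported radial functions $k_j$ from~\eqref{eq:pairs}, with their points $\rho_j\in\tilde\cS$. Partition the unit sphere into finitely many sets $C$ of positive measure and small diameter, and pick $\mathbf e_C\in C$. Use the functions $k_j(|y|)\ind_C(y/|y|)$ with the points $\rho_j\mathbf e_C\in\cS$. The variables $|Y|$ and $Y/|Y|$ are independent, and $L$ is uniformly continuous on compact sets. The strict inequalities defining a scheme therefore persist when the diameters are small enough. Cover the rest of $\{|y|>y_+\}$ as in the scalar case. The masses of these schemes approach $\bP\{|Y|>c_+\}$.

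If $X$ has a log-concave density, then $\cS$ is a ball of some radius $A$. The density $f_Y$ is radial, log-concave, and analytic, hence strictly decreasing in $|y|$. So $\ell$ is strictly increasing in $|y|$ on that ball. Outside it,
\[
e^{-\ell(r\mathbf e)}=\bE\exp\Big(\frac{r(\langle X,\mathbf e\rangle-A)+(A^2-|X|^2)/2}{\sigma_N^2}\Big),\qquad r\ge A,
\]
which decreases strictly to $0$. Thus $\ell$ increases strictly from $\ell(0)$ to $\infty$ along each ray, and the last claim follows.

\end{document}
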